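\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Linear and Nonlinear Distortion of Submanifolds of $\R^n$ in a Fixed Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M$ be a closed connected $d$-dimensional submanifold of $\R^n$ with volume $V$ and reach $\tau$, with distances measured along chords. Whitney's theorem embeds $\M$ in $\R^m$ for every $m\ge 2d+1$. We determine how much such an embedding must distort distances. For fixed $d$ and $m$, as the bound $\nu$ on $V/\tau^d$ grows, the worst-case distortion is $\nu^{1/\lceil m/2\rceil+o(1)}$. The exponent does not depend on $d$. For linear maps the worst-case distortion is $\nu^{2/(m-2d)+o(1)}$, and a Gaussian matrix attains it. Thus random matrices are nearly optimal among linear maps, while nonlinear maps are better by a power of the volume in every one of these dimensions. We also find the sharp dependence of the nonlinear bound on the diameter whenever $\diam(\M)/\tau$ is allowed to exceed $\nu^{1/(m-d)}$.
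\end{abstract}

\section{Introduction}

A map $f$ from a set $T\subset\R^n$ to $\R^m$ has \emph{distortion} at most $D$ if, for some $a>0$,
$$a\|x-y\|\le \|f(x)-f(y)\|\le Da\|x-y\| \qquad\text{for all } x,y\in T,$$
where $\|\cdot\|$ is the Euclidean norm. The basic problem of dimension reduction for manifold data is to find the tradeoff between $m$ and $D$ when $T$ is a submanifold, and to decide whether nonlinear maps improve on it.

The answer should depend on the dimension $d$, the volume $V$, the diameter, and the \emph{reach} $\tau$ of the submanifold. The reach is the largest number such that every point at distance less than $\tau$ from the submanifold has a unique nearest point on it \cite{Fed}. Let $\omega_d$ be the volume of the unit ball of $\R^d$. We write $\mathfrak M_d(\nu,\Delta)$ for the class of smooth, compact, connected $d$-dimensional submanifolds $\M$ without boundary, in Euclidean spaces of any dimension, for which
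$$\frac{V}{\omega_d\tau^d}\le\nu \qquad\text{and}\qquad \frac{\diam(\M)}{\tau}\le\Delta .$$

A Gaussian matrix embeds such a manifold with bounded distortion once $m$ is of order $d+\log\nu$. This is due to Eftekhari and Wakin \cite{EW}, following \cite{BW,Cla}. Iwen, Schmidt and Tavakoli proved a converse for arbitrary maps.

\begin{theorem}[Second case of Theorem 2 in \cite{IST}, rearranged]\label{thm:IST}
Suppose that $\nu=V/(\omega_d\tau^d)\ge(4\sqrt e)^d$ and $\Delta=\diam(\M)/\tau$. If $f:\M\to\R^m$ has distortion $D$, then
$$m\ge \frac{c\,\log(\nu/4^d)}{D^2\Delta^2}$$
for a universal constant $c>0$.
\end{theorem}

So when $D$ and $\Delta$ are bounded and $\nu$ is large, nonlinear maps save at most a constant factor in $m$. However, $\M$ embeds smoothly in $\R^{2d+1}$ however large $\nu$ is \cite{Whi}, and for fixed $m$ Theorem~\ref{thm:IST} forces a distortion of order at most $\sqrt{\log\nu}$. This paper finds the true growth exponent for every fixed $m\ge 2d+1$, for both linear and nonlinear maps.

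\subsection{The Main Results and Two Examples}

\begin{theorem}[Main Result]\label{thm:main}
Fix $d\ge1$, $m\ge 2d+1$ and $\gamma>0$. The following hold once $\nu$ and $\Delta$ exceed a constant depending only on $d,m,\gamma$.
\begin{enumerate}
\item Every $\M\in\mathfrak M_d(\nu,\Delta)$ has a smooth embedding in $\R^m$ with distortion at most
$$\nu^{\gamma}\min\Big\{\nu^{1/\lceil m/2\rceil},\ \max\big\{\Delta,\ \nu^{1/(m-d)}\big\}\Big\}.$$
\item There is a torus $\M\in\mathfrak M_d(\nu,\Delta)$ on which every map to $\R^m$ has distortion at least
$$c\,\min\big\{\nu^{1/\lceil m/2\rceil},\ \Delta\big\},\qquad c=c(d,m)>0.$$
\end{enumerate}
\end{theorem}

The two bounds agree up to $\nu^{o(1)}$ whenever $\Delta\ge\nu^{1/(m-d)}$. In particular, in terms of volume and reach alone the worst-case distortion is $\nu^{1/\lceil m/2\rceil+o(1)}$. Linear maps obey a different law, even when they are chosen with full knowledge of $\M$.

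\begin{theorem}[Linear Maps]\label{thm:linear}
Fix $d\ge1$, $m\ge2d+1$ and $\gamma>0$. The following hold once $\nu$ exceeds a constant depending only on $d,m,\gamma$.
\begin{enumerate}
\item On every $\M\in\mathfrak M_d(\nu,\infty)$, a standard Gaussian matrix with $m$ rows has distortion at most $\nu^{2/(m-2d)+\gamma}$ with probability at least $1/2$.
\item There is a torus $\M\in\mathfrak M_d(\nu,\nu^\gamma)$ on which every linear map to $\R^m$ has distortion at least $\nu^{2/(m-2d)-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{example}[Whitney's Dimension]
For $m=2d+1$ the worst-case distortion is $\nu^{1/(d+1)+o(1)}$, against $\nu^{2+o(1)}$ for linear maps. For instance, every closed curve of reach $1$ and length $V$ can be placed in $\R^3$ with distortion at most $V^{1/2+o(1)}$, and this exponent is best possible. Yet for some such curves every linear image in $\R^3$ has distortion at least $V^{2-o(1)}$.
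\end{example}

\begin{example}[The Embedding Dimension for a Given Distortion]
Fix $\alpha>0$ with $2/\alpha\notin\Z$ and let $\nu$ be large. The least $m\ge2d+1$ in which every member of $\mathfrak M_d(\nu,\infty)$ embeds with distortion at most $\nu^\alpha$ is exactly
$$\max\{2d+1,\ 2\lceil1/\alpha\rceil-1\}.$$
For linear maps it is exactly $2d+\lceil2/\alpha\rceil$. Linear maps pay the sum of a topological cost and a metric cost, and nonlinear maps pay only the larger one.
\end{example}

\subsection{A Discussion of Theorems~\ref{thm:main} and~\ref{thm:linear}}

Two earlier results are closest to Theorem~\ref{thm:main}. The first is Matou\v sek's \cite{Mat90}: every $P$-point metric space embeds in $\R^m$ with distortion $O(P^{2/m}\log^{3/2}P)$, and some need $\Omega(P^{1/\lceil m/2\rceil})$. Part 2 of Theorem~\ref{thm:main} is his topological argument, applied to a manifold threaded through a finite example. Part 1 does not follow by applying a worst-case bound for finite sets to a net. To control chords of length $\tau$ under distortion $D$, the net must have spacing $\tau/D$, and hence about $\nu D^d$ points. For even $m$, where Matou\v sek's exponent is sharp, the equation $D=(\nu D^d)^{2/m}$ only returns the linear value $D=\nu^{2/(m-2d)}$.

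The second is the theorem of Gromov and Guth \cite{GG} that a $d$-complex with $P$ vertices and bounded degree embeds with thickness $1$ in a ball of radius $P^{1/(m-d)+o(1)}$ in $\R^m$. Manin and Weinberger \cite{MW} gave a smooth version. A thick embedding is only guaranteed to separate distant points by a fixed amount. This route therefore leads to distortion about $\Delta\nu^{1/(m-d)}$, and $\Delta$ can be of order $\nu$. Theorem~\ref{thm:main} replaces this product by a maximum, and then caps it independently of $\Delta$.

The exponent $2/(m-2d)$ appears in \cite[Proposition 2.1]{GG} for the thickness of random facewise linear maps, and part 1 of Theorem~\ref{thm:linear} is a standard net argument. The content of that theorem is that no choice of matrix does better.

Some cases are not settled here. We keep $d$ and $m$ fixed, we do not treat $m\le2d$, and we do not claim that the dependence on the diameter is sharp when $\Delta<\nu^{1/(m-d)}$.

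\subsection{An Outline of the Proofs}

Most of the work goes into part 1 of Theorem~\ref{thm:main}. We write $m=b+k$ with $d\le b<k$ and build a map $(\phi,\psi)$ into $\R^b\times\R^k$. Section~\ref{sec:finite} collects tools for finite metric spaces. Section~\ref{sec:slices} uses them to choose $\phi$ so that its slices, meaning preimages of cubes, have few long connected pieces. Section~\ref{sec:lift} builds $\psi$ from coarse scales to fine ones, keeping it nearly constant on each connected piece of each slice. The image then looks like a family of graphs over $\R^b$. Random displacements keep these graphs from crowding together, and because $k>b$ a small number of them can be moved apart. Section~\ref{sec:hard} constructs the hard manifolds, and Section~\ref{sec:proofs} completes the proofs.

Connected pieces of slices are the basic objects in the Lipschitz light maps of Cheeger and Kleiner \cite{CK}. The plan of a random placement followed by a local general position argument comes from \cite{GG}.

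Throughout, $N(T,R)$ is the least number of sets of diameter at most $R$ that cover $T$. An \emph{$r$-net} is a maximal subset with mutual distances greater than $r$. Balls $B(x,r)$ are closed and are taken in the space under discussion. On target spaces $|\cdot|$ is the maximum norm, and a \emph{cube of radius $\rho$} is a closed ball for this norm. Using it changes distortions by at most a factor $\sqrt m$. The constants $C,c>0$ may change from line to line. They depend only on $d$, $m$ and other fixed parameters, and never on $\M$, $n$ or $\nu$.

\section{Partitions and Random Lipschitz Maps of Finite Metric Spaces}\label{sec:finite}

We use two probabilistic facts. First, if $Z_i\in[0,\mu]$ are independent and $\sum\mathbb EZ_i\le\mu$, then
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sum Z_i\ge t\mu\Big)\le e^{2-t},
\end{equation}
because $\mathbb Ee^{Z_i/\mu}\le1+2\mathbb EZ_i/\mu$. The second is the Lov\'asz local lemma \cite[Corollary 5.1.2]{AS}. Suppose that finitely many events are determined by independent random variables, that each has probability at most $p$, and that each shares a variable with at most $K$ others. If $ep(K+1)\le1$, then with positive probability none of them occurs.

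In this section $X$ is a finite metric space and $q=\lfloor\log_2|X|\rfloor+1$. The first two lemmas are known \cite{AP,LS,JLNRS}; we include their short proofs.

\begin{lemma}\label{lem:colour}
For each $R>0$, $X$ can be partitioned into clusters of diameter at most $R$, coloured with $q$ colours, so that distinct clusters of one colour are more than $R/(2q)$ apart.
\end{lemma}
\begin{proof}
Put $r=R/(2q)$ and let $Y$ be the set of uncoloured points. Pick $y\in Y$ and the least $j\ge0$ with $|Y\cap B(y,(j+1)r)|\le2|Y\cap B(y,jr)|$. Then $j<q$. Make $Y\cap B(y,jr)$ a cluster, remove $B(y,(j+1)r)$ from $Y$, and repeat until $Y$ is empty. These clusters are more than $r$ apart and contain at least half of the uncoloured points. Give them a new colour. After $q$ such rounds every point is coloured.
\end{proof}

\begin{lemma}\label{lem:order}
There is a linear order on $X$ with the following property. For each $R>0$ there is a partition $\mathcal P_R$ of $X$ into intervals of the order, each of diameter at most $R$, such that any set of diameter at most $R/(128q^2)$ meets at most $q$ of them.
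\end{lemma}
\begin{proof}
Let $R_i=(16q)^iR_0$, where $R_0$ is smaller than every nonzero distance. We build nested partitions whose parts at stage $i$ have diameter at most $2R_i$, starting from singletons. Mark one point in each part of stage $i-1$, and merge the parts whose marked points lie in the same cluster of Lemma~\ref{lem:colour} at scale $R_i$. The new diameters are at most $R_i+4R_{i-1}\le2R_i$.

A set of diameter at most $R_i/(4q)$ meets old parts whose marked points are within $R_i/(4q)+4R_{i-1}=R_i/(2q)$ of one another. It therefore meets at most one new part of each colour. Since the partitions are nested, some linear order makes all their parts intervals. For $\mathcal P_R$ take the last stage with $2R_i\le R$, or singletons if there is none.
\end{proof}

The next map is a sum of bump functions over many scales, in the manner of \cite{Ass,Rao}.

\begin{lemma}\label{lem:scatter}
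Let $b\ge1$, let $\mathcal Y$ be a family of subsets of $X$, and let $\Omega\ge3$ be an upper bound for $|X|$, $|\mathcal Y|$ and $\diam X$. Put $\ell=C_b(\log\Omega)^{3b+2}$, where $C_b$ is a large constant. There is a $1$-Lipschitz map $\phi:X\to\R^b$ with the following property. If $Y\in\mathcal Y$, $1/\Omega\le\rho\le R$, and $Q$ is a cube of radius $\rho$, then all but $\ell|Y|(\rho/R)^b$ points of $Y\cap\phi^{-1}(Q)$ can be covered by $\ell$ sets of diameter at most $R$.
\end{lemma}
\begin{proof}
The claim is trivial for $R\ge\Omega$. After adjusting $C_b$, it suffices to treat cubes centred on $\phi(X)$, with $\rho$ and $R$ arbitrary powers of two in $[1/(2\Omega),4\Omega]$.

Apply Lemma~\ref{lem:colour} for each such $R$. The clusters of one scale and one colour form a \emph{layer}, and there are $J\le C\log^2\Omega$ layers. For a cluster $P$ of scale $R$ put $h_P(x)=\max\{0,R/(4q)-\dist(x,P)\}$. At any point, at most one function in each layer is nonzero. Take independent $\xi_P$, uniform in $[-1,1]^b$, and set
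$$\phi=\frac1{2J}\sum_Ph_P\,\xi_P .$$
The sum over each layer is $2$-Lipschitz, so $\phi$ is $1$-Lipschitz.

Fix a nonempty $Y$, the numbers $\rho$ and $R$, a point $x_0$, and a layer of scale $R$. Set aside the cluster of this layer with $h_P(x_0)>0$, if there is one. Condition on all variables except those of the remaining clusters of the layer. This fixes the cube $Q$ of radius $\rho$ about $\phi(x_0)$. For $x$ in a remaining cluster $P$, the value $\phi(x)$ is a fixed vector plus $R\xi_P/(8Jq)$. So the counts $Z_P=|P\cap Y\cap\phi^{-1}(Q)|$ are independent, with total mean at most $\mu=|Y|(8Jq\rho/R)^b$.

By \eqref{eq:tail}, $\sum\min\{Z_P,\mu\}\le t\mu$ except with probability $e^{2-t}$. In that case at most $t$ clusters have $Z_P>\mu$, and the others contribute at most $t\mu$ points. With $t=C\log\Omega$, a union bound covers all the choices above. Summing over the $q$ layers of scale $R$ finishes the proof.
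\end{proof}

\section{The Local Geometry and the Slices of a Submanifold}\label{sec:slices}

We need three facts about a closed submanifold. Its reach is at least $\tau$ if and only if
\begin{equation}\label{eq:federer}
\dist(y-x,T_x\M)\le\|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\M
\end{equation}
\cite[Theorem 4.18]{Fed}. In that case its second fundamental form has norm at most $1/\tau$, and points at distance $t\le\tau/2$ are at geodesic distance at most $2t$ \cite[Propositions 6.1 and 6.3]{NSW}.

In this section and the next, $\M\in\mathfrak M_d(\nu,\infty)$ is scaled so that $\tau=200$.

\begin{lemma}\label{lem:chart}
For each $p\in\M$, the orthogonal projection $\pi_p$ of $\M-p$ to $T_p\M\cong\R^d$ has a smooth local inverse $g_p$, defined on the ball of radius $10$ and viewed as a map into $\M$, whose image contains $B(p,10)$. It satisfies
$$\|u-u'\|\le\|g_p(u)-g_p(u')\|\le2\|u-u'\|,\qquad\|D^2g_p\|\le1.$$
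A set with mutual distances greater than $r$ has at most $C(s/r)^d$ points in a ball of radius $s$ when $r\le s\le10$, and at most $C\nu r^{-d}$ points in $\M$ when $r\le10$. Also $1\le\diam\M\le C\nu$.
\end{lemma}
\begin{proof}
By the facts above, all tangent spaces on $B(p,20)$ make angles of at most $1/5$ with $T_p\M$. By \eqref{eq:federer}, all chords of $B(p,20)$ make angles of at most $1/5+\arcsin(1/10)<1/3$ with it. So the projection is an injective local diffeomorphism there, and it sends points at distance $20$ from $p$ to vectors of norm greater than $18$. Its image is therefore open and closed in the ball of radius $18$, and contains that ball. The bound on $D^2g_p$ follows from the bounds on the angles and on the second fundamental form. The two counts follow by comparing volumes. Finally, $\M$ is connected and is covered by $C\nu$ unit balls.
\end{proof}

The next lemma says that the chords of $\M$ form a $2d$-dimensional family, even near the diagonal.

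\begin{lemma}\label{lem:chords}
Let $0<\rho,\epsilon\le1$ and $s,s'\in\M$. The pairs $x\ne y$ with $x\in B(s,\rho)$ and $y\in B(s',\rho)$ can be divided into $C\epsilon^{-2d}$ classes with the following property. If $f$ is a smooth map from $\M$ to a Euclidean space, with $\|D(f\circ g_p)\|\le A$ and $\|D^2(f\circ g_p)\|\le A/\rho$ for all $p$, then
$$\partial f(x,y):=\frac{f(y)-f(x)}{\min\{\|x-y\|,\rho\}}$$
varies by at most $CA\epsilon$ on each class.
\end{lemma}
\begin{proof}
If $\|s-s'\|\ge3\rho$, the denominator is $\rho$. Writing $x=g_s(\rho u)$ and $y=g_{s'}(\rho u')$, we see that $\partial f$ is $CA$-Lipschitz in $(u,u')$.

Otherwise write $x=g_s(\rho u)$ and $y=g_s(\rho(u+\lambda e))$, with $\|e\|=1$ and $0<\lambda\le5$. Then
$$\sigma_f:=\frac{f(y)-f(x)}{\rho\lambda}=\int_0^1D(f\circ g_s)\big(\rho(u+t\lambda e)\big)e\,dt$$
is bounded by $A$ and is $CA$-Lipschitz in $(u,\lambda,e)$. This applies to the inclusion $\iota$ with $A=2$, and $\|\sigma_\iota\|\ge1$. Hence $\partial f=\sigma_f\max\{1/\|\sigma_\iota\|,\lambda\}$ is $CA$-Lipschitz too.

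In both cases the parameter set is covered by $C\epsilon^{-2d}$ sets of diameter $\epsilon$.
\end{proof}

This gives a general position statement, which will be the last step of the construction.

\begin{lemma}\label{lem:generic}
Let $m\ge2d+1$ and $\rho\le1$. Suppose that $F:\M\to\R^m$ is $C$-Lipschitz and that $N(F^{-1}(Q),\rho)\le L$ for every cube $Q$ of radius $\rho$. Then there is a smooth $C$-Lipschitz map $f$ with $|f-F|\le C\rho$ and
$$|f(x)-f(y)|\ge\frac cL\min\{\|x-y\|,\rho\}\qquad\text{for all }x,y\in\M.$$
\end{lemma}
\begin{proof}
Let $S$ be a $\rho$-net of $\M$. Fix a smooth $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $s\in S$ put $\theta_s(x)=\theta(\|x-s\|/\rho)$ and $e_s(x)=\theta_s(x)(\rho,\pi_s(x-s))\in\R^{d+1}$. Let $\Xi_s$ be $m\times(d+1)$ matrices whose entries are all independent and uniform in $[-1,1]$, and set
$$f=\frac{\sum_s\theta_sF(s)}{\sum_s\theta_s}+\sum_s\Xi_se_s .$$
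At most $C$ terms are nonzero near any point. So $|f-F|\le C\rho$, and Lemma~\ref{lem:chords} applies with $A=C$. These two facts also show that $f$ is $C$-Lipschitz.

For $x\in B(s,\rho)$ and any $y$ we claim that $\|e_s(x)-e_s(y)\|\ge\frac16\min\{\|x-y\|,\rho\}$. This is clear if $\theta_s(y)=0$. Otherwise, with $u=\pi_s(x-s)$ and $u'=\pi_s(y-s)$,
$$\tfrac12\|x-y\|\le\|u-u'\|\le\|u-\theta_s(y)u'\|+2\rho(1-\theta_s(y))\le3\|e_s(x)-e_s(y)\|.$$
Conditioning on all matrices except $\Xi_s$, we deduce that $\partial f(x,y)$ has a density bounded by $C$ on $\R^m$.

Call $(s,s')\in S^2$ \emph{bad} if $|\partial f(x,y)|<\epsilon$ for some $x\in B(s,\rho)$ and $y\in B(s',\rho)$. Testing one pair in each class of Lemma~\ref{lem:chords} shows that this has probability at most $C\epsilon^{m-2d}\le C\epsilon$. It is impossible unless $|F(s)-F(s')|\le C\rho$, which leaves at most $CL$ choices of $s'$ for each $s$. Each event depends on at most $C$ matrices, and each matrix affects at most $CL$ of the possible events. The local lemma applies with $\epsilon=c/L$.
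\end{proof}

From now on $\nu$ is large, $\delta=\nu^{-2}$, and $X$ is a $\delta$-net of $\M$. Thus $|X|\le C\nu^{2d+1}$ and $q\le C\log\nu$. Put
$$\beta=\exp\big((\log\nu)^{2/3}\big),\qquad\text{and write } a\lesssim a' \text{ for } a\le\beta^Ca'.$$
Any fixed power of $\log\nu$ is eventually less than $\beta$, and any fixed power of $\beta$ is $\nu^{o(1)}$.

\begin{definition}
Two points of $A\subset X$ are in the same \emph{$\rho$-component} of $A$ if they are joined by a chain in $A$ with steps of length at most $\rho$. We set
$$\Sigma(A,\rho,R)=\sum_UN(U,R),$$
where $U$ runs over the $\rho$-components of $A$ of diameter greater than $R$.
\end{definition}

\begin{theorem}\label{thm:slices}
Let $d\le b\le m$. There are a $1$-Lipschitz map $\phi:X\to\R^b$ and a number $\rho_*$ with $1\lesssim\rho_*\le1$ such that the following hold whenever $\rho\ge\delta$, $A\subset X$, and $\phi(A)$ lies in a cube of radius $\rho$.
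\begin{enumerate}
\item[(a)] If $\rho\le1$ and $\diam A\le1$, then $N(A,\rho)\lesssim1$.
\item[(b)] If $\rho\le\rho_*$, then each $\rho$-component of $A$ has diameter at most $\rho/\rho_*$.
\item[(c)] $\Sigma(A,\rho,R)\lesssim\nu(\rho/R)^{b+1}$ for all $R>0$.
\item[(d)] If $\rho=1$, then $N(A,R)\lesssim1+\nu R^{-b}$ for all $R>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each power of two $r\in[\delta/4,1]$ let $X_r$ be an $r$-net of $X$. Put $s_j=2\beta^{-j}$ for $j\ge0$. Apply Lemma~\ref{lem:scatter}, with $\Omega=\nu^C$, to the sets $X_r$ and $X_r\cap B(x,s_j)$, where $x\in X$ and $s_j\ge\delta$.

Given $A$, let $r$ be the largest power of two not exceeding $\min\{\rho/2,1\}$. Move each point of $A$ by at most $r$ to a point of $X_r$, and call the resulting set $A'$. Then $\phi(A')$ lies in a cube of radius $2\rho$. Points in different $\rho$-components of $A$ move to different points.

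(a) Let $n_j$ be the largest number of points of $A'$ in a set of diameter at most $s_j$. Then $N(A,\rho)\le|A'|=n_0$. If $s_{j+1}<2\rho$, then $n_j\le C\beta^d$ by Lemma~\ref{lem:chart}. Otherwise Lemma~\ref{lem:scatter} and $b\ge d$ give
$$n_j\le C\ell(s_j/r)^d(2\rho/s_{j+1})^b+\ell n_{j+1}\le C\ell\beta^d+\ell n_{j+1}.$$
The recursion has depth at most $C(\log\nu)^{1/3}$, and $(2\ell)^{C(\log\nu)^{1/3}}\le\beta$. Hence $n_0\lesssim1$.

(b) Let $K\ge1$ be the bound in (a), and put $\rho_*=1/(6K)$. If a component has diameter greater than $6K\rho$, then a chain in it starting at some $x$ leaves $B(x,3K\rho)$. As $y$ runs over the points of the chain in this ball, the intervals $[\|y-x\|,\|y-x\|+\rho]$ cover $[0,3K\rho]$. By (a) their union has length at most $2K\rho$, a contradiction.

(c) By (a) and Lemma~\ref{lem:chart}, $N(A,R)\lesssim\nu(\rho/R)^d$ for $R\le\rho$. Distinct components are more than $\rho$ apart, so $\Sigma(A,\rho,R)\le N(A,\min\{R,\rho\})$. This proves (c) for $R\le\beta\rho/\rho_*$.

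For larger $R$ we may assume $\rho>\rho_*$, by (b). Then $|X_r|\lesssim\nu$. Put $R'=R/(16\ell)\ge2\rho$. By Lemma~\ref{lem:scatter}, only $\lesssim\nu(\rho/R)^b$ points of $A'$ lie outside $\ell$ exceptional sets of diameter at most $R'$.

Let $U$ be a component of diameter greater than $R$, and take an $R/2$-net of $U$. It has at least $N(U,R)$ points. From each net point $x$, a chain in $U$ leaves $B(x,R/2)$. Its image in $A'$ starts within $\rho$ of $x$, has steps at most $2\rho$, and leaves $B(x,R/4)$. For the points $y$ of this image in $B(x,R/4)$, the intervals $[\|y-x\|,\|y-x\|+2\rho]$ cover $[\rho,R/4]$. The exceptional points account for length at most $\ell(R'+2\rho)\le R/8$. So at least $R/(32\rho)$ of the points $y$ are not exceptional. No point is counted for two different pairs $(U,x)$. Therefore $\Sigma(A,\rho,R)\cdot R/(32\rho)\lesssim\nu(\rho/R)^b$.

(d) For $R\ge4$ apply Lemma~\ref{lem:scatter} to $X_r$ with sets of diameter $R/2$. For $R<4$ use $N(X,R)\le C\nu R^{-d}\le C\nu R^{-b}$.
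\end{proof}

\section{Separating the Points of Each Slice}\label{sec:lift}

In this section $m=b+k$ with $d\le b<k$, and $\phi:X\to\R^b$ is the map of Theorem~\ref{thm:slices}. We fix $\rho_0\in[\nu^{-1},\nu^2]$, call the numbers $\rho\in[\delta,\rho_0]$ \emph{levels}, and assume that at every level
\begin{equation}\label{eq:hyp}
\Sigma(A,\rho,R)\lesssim\nu(\rho/R)^k\quad\text{if $R>0$ and $\phi(A)$ lies in a cube of radius $\rho$.}
\end{equation}
We also fix $\eta\le1/(200m^2)$ with $1/\eta$ a positive integer, and put $\Lambda=\nu^{\eta^2}$.

\subsection{Moving from One Level to the Next}

We need a partition of unity whose active terms at each point belong to nested boxes.

\begin{lemma}\label{lem:pou}
Let $h=\rho/10$. There are boxes $O_z\subset\R^b$ and $(2/h)$-Lipschitz functions $\chi_z\ge0$, indexed by $z\in\Z^b$, with $\sum_z\chi_z=1$ and the following properties.
\begin{enumerate}
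\item $O_z$ lies in the cube of radius $3h$ about $hz$.
\item If $\chi_z(t)>0$, then $O_z$ contains the cube of radius $h$ about $t$. We then call $z$ \emph{active} at $t$.
\item At most $b+1$ indices are active at $t$, and their boxes are totally ordered by inclusion.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta\in(0,1)$, round each coordinate of $t/h$ to the nearest even integer if that is at distance less than $\theta$, and to the nearest odd integer otherwise. Let $\chi_z(t)$ be the measure of the set of $\theta$ which produce $z$. With $u=t/h-z$ and empty maxima read as $0$,
$$\chi_z(t)=\Big(1-\max_{z_i\text{ odd}}|u_i|-\max_{z_i\text{ even}}|u_i|\Big)_+ .$$
Let $O_z$ be centred at $hz$, with half-width $2h$ in the coordinates where $z_i$ is even and $3h$ in the others. The first two properties are immediate. As $\theta$ increases, each coordinate changes at most once, from an odd integer to an adjacent even one, and this shrinks the box.
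\end{proof}

A \emph{strand} of level $\rho$ is a pair $(z,U)$, where $U$ is a $\rho$-component of $\phi^{-1}(O_z)$. We fix a \emph{base point} in each strand. If $\phi(x)\in O_z$, then $U_z(x)$ denotes the component containing $x$.

\begin{definition}
Let $\psi:X\to\R^k$ and $F=(\phi,\psi)$. We call $\psi$ \emph{adapted} to level $\rho$ if it is $C$-Lipschitz and varies by at most $C\rho$ on each strand of that level. It has \emph{load} $(L,H)$ at level $\rho$ if
$$N(F^{-1}(Q),R)\le L+H(\rho/R)^k$$
for all $R>0$ and all cubes $Q\subset\R^m$ of radius $\rho$.
\end{definition}

Each step below may increase the constant in this definition. The number of steps will be bounded in terms of $\eta$, so all constants stay independent of $\nu$.

Every step has the same form. Let $\psi$ be adapted to level $\rho$, with load $(L,H)$. For each strand $(z,U)$, round the value of $\psi$ at its base point to a nearest $a\in\rho\Z^k$. The strands with a given pair $(z,a)$ form a \emph{cell}. Their union is mapped by $F$ into a cube of radius $C\rho$, so
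\begin{equation}\label{eq:cell}
N(\text{union of a cell},R)\le C\big(L+H(\rho/R)^k\big).
\end{equation}
We will divide each cell into \emph{groups}. Take independent $\xi_G$, uniform in $[-1,1]^k$, one for each group $G$. Give each strand of $G$ the position $p(z,U)=a+\rho\xi_G$, and define
\begin{gather*}
w_x(t)=\sum_z\chi_z(t)\,p(z,U_z(x))\qquad\text{for }|t-\phi(x)|\le h,\\
\psi'(x)=w_x(\phi(x)),\qquad F'=(\phi,\psi').
\end{gather*}
The \emph{type} of $x$ at $t$ is the list of the groups of $(z,U_z(x))$, for $z$ active at $t$. The value $w_x(t)$ depends on $x$ only through this type.

\begin{lemma}\label{lem:step}
For any groups and any values of the $\xi_G$, each $w_x$ is $C$-Lipschitz, $|\psi'-\psi|\le C\rho$, and $\psi'$ is adapted to every level $\rho'\le h$.
\end{lemma}
\begin{proof}
The sum for $w_x$ involves at most $C$ positions, all within $C\rho$ of $\psi(x)$. This gives the first two claims.

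Let $W\subset X$ have a single $\rho$-component and satisfy $\diam\phi(W)\le h$. If $x,y\in W$ and $z$ is active at $\phi(x)$, then $W\subset\phi^{-1}(O_z)$, so $U_z(x)=U_z(y)$. Thus $\psi'(x)=w_y(\phi(x))$, and
$$|\psi'(x)-\psi'(y)|\le C|\phi(x)-\phi(y)|.$$
This applies to strands of level $\rho'$, and to pairs with $\|x-y\|\le h$. For other pairs the Lipschitz bound follows from $|\psi'-\psi|\le C\rho$.
\end{proof}

\subsection{Two Ways of Choosing the Groups}

The first choice lowers the level by the factor $\Lambda$ with almost no increase in the load. It is the central step of the proof.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose that $L\ge\Lambda^k$ and $H\ge\Lambda^k\nu$, and put $\rho'=\rho/\Lambda$. The groups and the $\xi_G$ can be chosen so that $\psi'$ has load $(\beta^CL,\beta^CH)$ at level $\rho'$.
\end{lemma}
\begin{proof}
Put $E(R)=L+H(\rho'/R)^k$. Then
\begin{equation}\label{eq:E}
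L+H(\rho/R)^k\le\Lambda^kE(R),\qquad\nu(\rho/R)^k\le E(R),\qquad E(R/\beta)\lesssim E(R).
\end{equation}
Let $\mathcal R$ be the set of powers of two in $[\delta/6,\diam X]$. Covering numbers in $X$ are constant below the scale $\delta$. So it suffices to obtain
\begin{equation}\label{eq:goal}
N(F'^{-1}(Q'),3R)\lesssim E(R)
\end{equation}
for $R\in\mathcal R$ and for cubes $Q'$ of radius $\rho'$ centred in $\rho'\Z^m$.

\emph{The groups.} Order the strands of a cell by their base points, using Lemma~\ref{lem:order}. For $R\in\mathcal R$, suppose that $s$ intervals of $\mathcal P_R$ contain such base points. Lemma~\ref{lem:order}, \eqref{eq:cell} and \eqref{eq:E} give $s\lesssim\Lambda^kE(R)$. Cut the ordered cell after every $\lceil s/\Lambda^k\rceil$ of these intervals. Do this for all $R\in\mathcal R$, and let the groups be the resulting runs of strands.

Each cell receives at most $|\mathcal R|\Lambda^k\lesssim L$ cuts. The base points of a group $G$ lie in $\lesssim E(R)$ intervals of $\mathcal P_R$. The $R$-neighbourhoods of these intervals cover the strands of $G$ of diameter at most $R$, and \eqref{eq:hyp} handles the other strands. Hence
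\begin{equation}\label{eq:group}
N(\text{union of }G,3R)\lesssim E(R)\qquad\text{for all }R\in\mathcal R.
\end{equation}

\emph{Counting types.} Fix $R\in\mathcal R$ and a cube $Q'$ with centre $(t,v)\in\R^b\times\R^k$. Whatever the $\xi_G$ are, $F'^{-1}(Q')$ is contained in
$$A=\{x:\ |\phi(x)-t|\le\rho',\ |\psi(x)-v|\le C\rho\}.$$
List the indices active at $t$ as $z_1,\dots,z_j$, with increasing boxes. Each $x\in A$ then lies in nested strands $U_{z_1}(x)\subset\dots\subset U_{z_j}(x)$. As $x$ ranges over $A$, these strands belong to at most $C$ cells.

Call an interval of $\mathcal P_R$ \emph{broken} if it contains base points from two different groups of one of these cells. It must then contain a cut of that cell, so there are $\lesssim L$ broken intervals. Put $r=R/(400q^2)$. Discard the points of $A$ within $r$ of a broken interval. They are covered by $\lesssim E(R)$ sets of diameter at most $3R$.

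Call a strand \emph{long} if its diameter exceeds $r$, and \emph{short} otherwise. We divide the remaining points into pieces of diameter at most $r$.
\begin{itemize}
\item The points whose $j$ strands are all short need at most $N(A,r)\lesssim\Lambda^kE(R)$ pieces, by the load bound.
\item The other points are first sorted by their first long strand $(z_i,U)$. Each such class is then divided into at most $N(U,r)$ pieces. By \eqref{eq:hyp} and \eqref{eq:E} this gives $\lesssim E(R)$ pieces in total.
\end{itemize}
All points of one piece have the same long strands, because the first long strand determines those containing it. The base points of their short strands lie in a set of diameter at most $3r$. They therefore lie in at most $q$ intervals of $\mathcal P_R$, none of which is broken. A cell and an unbroken interval determine the group. So at most $(Cq)^{b+1}$ types occur in a piece. Splitting the pieces by type, we obtain $\lesssim\Lambda^kE(R)$ \emph{packets}, each of diameter at most $r$ and of a single type.

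\emph{The random displacement.} If $F'(x)\in Q'$, then $|w_x(t)-v|\le C\rho'$ by Lemma~\ref{lem:step}. This last condition depends only on the packet of $x$, and we then say that the packet \emph{hits}. Choose $z$ with $\chi_z(t)\ge1/(b+1)$, and condition on the $\xi_G$ belonging to all other indices. A packet hits with probability at most $C\Lambda^{-k}$, and whether it does depends only on the variable of its group at $z$.

For each group $G$ at $z$, let $Z_G$ be the covering number at scale $3R$ of the union of its hitting packets. The $Z_G$ are independent, and $Z_G\lesssim E(R)$ by \eqref{eq:group}. Since $Z_G$ is at most the number of these packets, $\sum_G\mathbb EZ_G\lesssim E(R)$. By \eqref{eq:tail}, the bound \eqref{eq:goal} fails with probability at most $e^{2-\beta}$. Only $\nu^C$ pairs $(R,Q')$ have $A\neq\emptyset$, so a union bound finishes the proof.
\end{proof}

The second choice separates distant points. It increases the load by a power of $L$, so we will use it much less often.

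\begin{lemma}[Separation]\label{lem:sep}
Suppose that $L\ge\Lambda^k$ and $H\ge\Lambda^k\nu$, and put $\rho'=\rho L^{-3m}$. The groups and the $\xi_G$ can be chosen so that
$$|F'(x)-F'(y)|\ge L\rho'\qquad\text{whenever }\|x-y\|>3\rho H^{1/k}.$$
Moreover, $\psi'$ has load $(CL,CHL^{3mk})$ at level $\rho'$.
\end{lemma}
\begin{proof}
The load bound follows from $|F'-F|\le C\rho$ alone.

Put $R=\rho H^{1/k}$ and $\sigma=L\rho'$. By \eqref{eq:hyp}, $\Sigma(\phi^{-1}(O_z),\rho,R)\le\beta^C\Lambda^{-k}<1$, so every strand has diameter at most $R$. By \eqref{eq:cell}, the base points of a cell can be partitioned into $CL$ sets of diameter at most $R$. Let these sets define the groups. The union of each group then has diameter at most $3R$.

Suppose that $\|x-y\|>3R$ and $|F'(x)-F'(y)|<\sigma$. Then $|\psi(x)-\psi(y)|\le C\rho$, and some $t\in\sigma\Z^b$ lies within $2\sigma$ of both $\phi(x)$ and $\phi(y)$. Moreover,
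\begin{equation}\label{eq:bad}
|w_x(t)-w_y(t)|\le C\sigma .
\end{equation}
So it suffices to avoid the events \eqref{eq:bad} for all triples $(t,x,y)$ with $\|x-y\|>3R$ that satisfy the two conditions just before \eqref{eq:bad}. Such an event is determined by $t$ and the two types, and we count it once.

The points $x$ and $y$ lie in different groups at every active index, and one active index has $\chi_z(t)\ge1/(b+1)$. So the event has probability at most $C(\sigma/\rho)^k$. It involves at most $2b+2$ variables. A given variable occurs in at most $C(\rho/\sigma)^bL^{2b+2}$ events. Indeed, there are $C(\rho/\sigma)^b$ choices of $t$, and all groups in the two types come from $C$ neighbouring cells. Since $k>b$,
$$C(\sigma/\rho)^{k-b}L^{2b+2}\le CL^{2b+3-3m}\le C/L<1 .$$
The local lemma therefore applies.
\end{proof}

\begin{theorem}\label{thm:lift}
Assume \eqref{eq:hyp}. Suppose that some map is adapted to level $\rho_0$ and has load $(\Lambda^k,\Lambda^k\nu)$ there. Then there is a $C$-Lipschitz map $F=(\phi,\psi):X\to\R^m$ such that, for all $x,y\in X$,
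$$|F(x)-F(y)|\ge\nu^{-20m^2\eta}\min\big\{\rho_0,\ \nu^{-1/k}\|x-y\|\big\}-\nu^{-1}.$$
\end{theorem}
\begin{proof}
Starting at level $\rho_0$, perform one separation step and then $1/\eta$ thinning steps, and repeat. Stop after the first separation step that starts at a level at most $\nu^{-1}$. Each round lowers the level by at least the factor $\Lambda^{1/\eta}=\nu^\eta$. So there are at most $4/\eta$ separation steps, and the total number of steps is bounded in terms of $\eta$. Throughout,
$$L\le\beta^C\Lambda^k\le\Lambda^m\qquad\text{and}\qquad H\lesssim\Lambda^k\nu\,\Lambda^{12m^2k/\eta}.$$
In particular $3H^{1/k}\le D_0:=\nu^{1/k+13m^2\eta}$. The starting levels of consecutive separation steps differ by a factor of at most $\Lambda^{3m^2}\nu^\eta\le\nu^{4m^2\eta}$. Hence every step starts at a level greater than $\delta$.

After a separation step from $\rho$ to $\rho'$, all later steps together move each point by at most $C\rho'\le L\rho'/4$. The final map therefore satisfies
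$$|F(x)-F(y)|\ge\rho'\ge\nu^{-3m^2\eta}\rho\qquad\text{whenever }\|x-y\|>D_0\rho .$$
Given $x$ and $y$, use the first separation step with $\|x-y\|>D_0\rho$. Either $\rho=\rho_0$, or $\rho\ge\nu^{-4m^2\eta}\|x-y\|/D_0$. Both cases give the claim. If there is no such step, then $\|x-y\|\le D_0/\nu$ and the claimed lower bound is negative.
\end{proof}

\section{Submanifolds That Are Hard to Embed}\label{sec:hard}

Both lower bounds use a torus threaded through prescribed flat discs. Let $B^d$ be the unit ball of $\R^d$.

\begin{lemma}\label{lem:thread}
Let $T\ge1$, and let $a_j:\R^d\to\R^n$, $j\in\Z/P\Z$, be affine maps with
$$\|u\|\le\|a_j(u)-a_j(0)\|\le T\|u\|,\qquad\|a_{j+1}(0)-a_j(0)\|\le T.$$
Suppose that the discs $a_j(2B^d)$ are at mutual distance at least $1$. Then some smooth $d$-torus, in a Euclidean space containing $\R^n$, contains every $a_j(B^d)$ and has reach at least $c/T$, volume at most $CPT^d$, and diameter at most $\diam\{a_j(0)\}_j+CT$. The constants depend only on $d$.
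\end{lemma}
\begin{proof}
Let $\mathbb T=(\R/10P\Z)\times(\R/10\Z)^{d-1}$ with its flat metric, and let $o_j=(10j,0,\dots,0)$. Using cutoff functions, choose a smooth $\Gamma_0:\mathbb T\to\R^n$ that equals $a_j(s-o_j)$ on $B(o_j,2)$ and has first and second derivatives bounded by $CT$. Choose a smooth $\zeta:\mathbb T\to[0,1]$ that vanishes on the balls $B(o_j,1)$ and equals $1$ outside the balls $B(o_j,2)$. Choose smooth functions $\theta_l$ of the first coordinate, supported in intervals of length $2$ with bounded overlap, such that $\sum\theta_l^2=1$. We take $\zeta$ and the $\theta_l$ with first and second derivatives bounded by $C$. Then
$$E(s)=(d+1)^{-1/2}\big(e^{2\pi is_1/10},\dots,e^{2\pi is_d/10},(\theta_l(s))_l\big)$$
is a unit vector, and $\|E(s)-E(s')\|\ge c\min\{\dist(s,s'),1\}$.

Put $\Gamma=(\Gamma_0,\zeta E)$. We claim that $\|\Gamma(s)-\Gamma(s')\|\ge c\min\{\dist(s,s'),1\}$. If both points lie in $\bigcup_jB(o_j,2)$, the component $\Gamma_0$ gives this. Otherwise we may assume $\zeta(s)=1$, and then $\|E(s)-\zeta(s')E(s')\|\ge\frac12\|E(s)-E(s')\|$.

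So $\Gamma$ is a smooth embedding, and the bounds on volume and diameter are clear. Let $x=\Gamma(s)$ and $y=\Gamma(s')$. The distance from $y-x$ to the tangent space at $x$ is at most $CT\|y-x\|^2$. This follows from Taylor's formula if $\dist(s,s')\le1$, and from $\|y-x\|\ge c$ otherwise. Now \eqref{eq:federer} bounds the reach.
\end{proof}

The next lemma uses the van Kampen--Flores theorem \cite[Theorem 5.1.1]{Mat03}: every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\R^{2k}$ identifies two points lying in disjoint faces.

\begin{lemma}\label{lem:hardnonlinear}
Fix $k\ge1$. For each $\lambda\ge2$ there is a torus in $\mathfrak M_d(C\lambda^k,C\lambda)$ on which every map to $\R^{2k}$ has distortion at least $c\lambda$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the $k$-skeleton of a regular $(2k+2)$-simplex with edge length $\lambda$, and let $S$ be a $1$-net of $\mathcal K$. Joining points of $S$ at distance at most $3$ gives a connected graph. Walking around a spanning tree gives a closed walk $y_1,\dots,y_P$ through all of $S$, with $P\le C\lambda^k$. Apply Lemma~\ref{lem:thread} with $T=5$ to $a_j(u)=(y_j,e_j,u)$, where the $e_j$ are orthonormal. The resulting torus lies in the stated class.

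Let $f$ be noncontracting and $D$-Lipschitz on this torus. For $y\in S$ choose $j$ with $y_j=y$, and put $g(y)=f(a_j(0))$. Then $g$ is noncontracting and $2D$-Lipschitz on $S$. By Kirszbraun's theorem it has a $2D$-Lipschitz extension to $\mathcal K$. This extension identifies two points in disjoint faces, which are at distance at least $c\lambda$. Points $y,y'\in S$ nearest to them satisfy $c\lambda-2\le\|g(y)-g(y')\|\le4D$. Since $D\ge1$, we get $D\ge c\lambda/6$.
\end{proof}

\begin{lemma}\label{lem:hardlinear}
Fix $m\ge2d+1$ and an integer $s\ge1$. For each integer $K\ge1$ there is a torus in $\mathfrak M_d(CK^{s+2d},CK^2)$ on which every linear map to $\R^m$ has distortion at least $cK^{2s/(m-2d)-1}$.
\end{lemma}
\begin{proof}
Put $n=2d+2s$. For each $I\subset\{1,\dots,n\}$ of size $2d$, split $I$ into halves $I_1,I_2$, and split its complement $J$ into halves $J_1,J_2$. Consider the $d$-planes
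$$w+\R^{I_i},\qquad w\in\{-K,\dots,K\}^{J_i},\quad i=1,2.$$
They are at mutual distance at least $1$, except for the two that pass through the origin. Form two families by omitting one or the other of those two planes. Place the $2\binom n{2d}$ families at consecutive integer heights in one more coordinate. In each plane take the disc of radius $n^2K$ about $w$. Lemma~\ref{lem:thread}, with $P\le CK^s$ and $T=CK$, gives a torus $\M$ in the stated class that contains these discs. By construction, $\M-\M$ contains
\begin{equation}\label{eq:diff}
w+u\qquad\text{for all }I,\quad0\ne w\in\{-K,\dots,K\}^J,\quad u\in\R^I\text{ with }\|u\|\le n^2K.
\end{equation}

Let $\Phi$ be linear and $1$-Lipschitz on $\M$. The coordinate vectors are among the vectors \eqref{eq:diff}, so $v_l=\Phi e_l$ has norm at most $1$ for $l\le n$. Let $r$ be the smaller of $2d$ and the rank of these vectors. Choose $r$ of them that span a parallelepiped of the largest $r$-volume, and let $I$ be a set of size $2d$ containing their indices. By maximality,
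$$v_l=\sum_{i\in I}c_{li}v_i+v_l^\perp,\qquad|c_{li}|\le1,$$
where $v_l^\perp$ is orthogonal to the chosen vectors. The $v_l^\perp$ lie in a space of dimension $m-2d$ if $r=2d$, and they vanish otherwise.

Apply the pigeonhole principle to the $(K+1)^{2s}$ sums $\sum_{l\in J}w_lv_l^\perp$ with integers $0\le w_l\le K$. It gives a nonzero $w\in\{-K,\dots,K\}^J$ with $\|\sum w_lv_l^\perp\|\le CK^{1-2s/(m-2d)}$. Put $u_i=-\sum_lw_lc_{li}$. Then $w+u$ is one of the vectors \eqref{eq:diff} and has norm at least $1$, while $\Phi(w+u)=\sum w_lv_l^\perp$.
\end{proof}

\section{The Proofs of Theorems~\ref{thm:main} and~\ref{thm:linear}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 is Lemma~\ref{lem:hardnonlinear} with $k=\lceil m/2\rceil$ and $\lambda=c\min\{\nu^{1/k},\Delta\}$.

For part 1, scale $\M$ so that $\tau=200$, and choose $\eta$ as in Section~\ref{sec:lift} with $21m^2\eta\le\gamma$. We apply Theorem~\ref{thm:lift} in two ways, one for each term of the minimum.

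\emph{The first term.} Replacing $m$ by $m-1$ if necessary, assume that $m=2k-1$. Take $b=k-1\ge d$ and $\rho_0=\diam\M$. Then \eqref{eq:hyp} is Theorem~\ref{thm:slices}(c). The map $\psi=0$ is adapted to level $\rho_0$. It has the required load, because $N(X,R)\le1+C\nu(\rho_0/R)^k$ by Lemma~\ref{lem:chart}.

\emph{The second term.} We may assume $\Delta\le\nu^{1/2}$, since otherwise the first term is smaller. Take $b=d$, $k=m-d$ and $\rho_0=\rho_*$. By Theorem~\ref{thm:slices}(b), the left side of \eqref{eq:hyp} vanishes unless $R\lesssim\rho$. In that range \eqref{eq:hyp} follows from (c), because $k\ge d+1$. Let $\tilde\phi:X\to\R^k$ be a second map from Theorem~\ref{thm:slices}, and start from $\psi=\rho_0\tilde\phi$. The strands of level $\rho_0$ have diameter at most $1$, so $\psi$ is adapted. By (d), the preimage under $\psi$ of a cube of radius $\rho_0$ has covering numbers $\lesssim1+\nu R^{-k}\lesssim1+\nu(\rho_0/R)^k$. This gives the required load.

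In both cases put
$$D=\nu^{20m^2\eta}\max\{\nu^{1/k},\ \diam(\M)/\rho_0\},$$
so that $D\lesssim\nu^{3/5}$. Extend each coordinate of the map of Theorem~\ref{thm:lift} from $X$ to $\M$ with the same Lipschitz constant. Since $X$ is a $\nu^{-2}$-net,
\begin{equation}\label{eq:coarse}
|F(x)-F(y)|\ge\|x-y\|/D-2/\nu\qquad\text{for all }x,y\in\M .
\end{equation}

Let $Q$ be a cube of radius $\rho=1/\nu$. By \eqref{eq:coarse}, $\diam F^{-1}(Q)\le4D/\nu\le1/2$. The points of $X$ within $\delta$ of $F^{-1}(Q)$ thus form a set of diameter at most $1$, which $\phi$ maps into a cube of radius $2\rho$. Theorem~\ref{thm:slices}(a) and Lemma~\ref{lem:chart} give $N(F^{-1}(Q),\rho)\lesssim1$.

Lemma~\ref{lem:generic} now yields a smooth $C$-Lipschitz map $f$ with $|f-F|\le C\rho$. If $\|x-y\|\ge C'D\rho$ for a large constant $C'$, then \eqref{eq:coarse} gives $|f(x)-f(y)|\ge\|x-y\|/(2D)$. For all other pairs,
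$$|f(x)-f(y)|\gtrsim\min\{\|x-y\|,\rho\}\ge\|x-y\|/(C'D).$$
So $f$ is a smooth embedding with distortion $\lesssim D$. For large $\nu$ its distortion is at most $\nu^{\gamma}\nu^{1/\lceil m/2\rceil}$ in the first case, and at most $\nu^\gamma\max\{\Delta,\nu^{1/(m-d)}\}$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For part 2, apply Lemma~\ref{lem:hardlinear} with $K=\lfloor c\nu^{1/(s+2d)}\rfloor$ and a large fixed $s$. This suffices because, as $s\to\infty$,
$$\frac{2s/(m-2d)-1}{s+2d}\to\frac2{m-2d}\qquad\text{and}\qquad\frac2{s+2d}\to0 .$$

For part 1, scale so that $\tau=200$, and let $\mathcal S$ be the set of vectors $(x-y)/\|x-y\|$ with $x\ne y$ in $\M$. Apply Lemma~\ref{lem:chords} to the inclusion map, with $\rho=1$ and with $s,s'$ ranging over a $1$-net. Normalization is $1$-Lipschitz on vectors of norm at least $1$, so $N(\mathcal S,r)\le C\nu^2r^{-2d}$ for all $r\le1$.

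Put $\epsilon=\nu^{-2/(m-2d)-\gamma}$ and $\lambda=C\sqrt{\log\nu}$. Dudley's inequality \cite[Theorem 8.1.3]{Ver} bounds the Gaussian width of a set $T$ by $C\int_0^\infty\sqrt{\log N(T,r)}\,dr$. Apply it to each row of the Gaussian matrix $\Phi$, and then use Markov's inequality. With probability at least $3/4$ we get
$$\|\Phi v\|\le\lambda\quad\text{and}\quad\|\Phi(v-v')\|\le\lambda\epsilon\qquad\text{for all }v,v'\in\mathcal S\text{ with }\|v-v'\|\le\epsilon .$$
The probability that $\|\Phi v\|\le2\lambda\epsilon$ for some $v$ in a fixed $\epsilon$-net of $\mathcal S$ is at most $C\nu^2\epsilon^{m-2d}\lambda^m$, which is less than $1/4$ for large $\nu$. Hence, with probability at least $1/2$, we have $\lambda\epsilon\le\|\Phi v\|\le\lambda$ on all of $\mathcal S$. The distortion is then at most $1/\epsilon$.
\end{proof}

\end{document}
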